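# Sampling with One Constraint per Step: Exact and Biased Orthogonal-Space Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal-space Langevin dynamics (O-Langevin) samples a distribution conditioned on equality constraints. It combines a landing step toward the constraint set, projected noise and a Hessian correction. We ask what it samples when each iteration sees only one of $m$ constraints, or one block of them. For every visiting order driven by a finite irreducible Markov chain, we identify the limiting diffusion and prove that $n$ iterations approximate its invariant law with error $\widetilde O(1/n)$.

If constraint $i$ is drawn independently with probability $p_i$, the Hessian-free update has the correct limit on all problems if and only if its landing step is $2p_i$ times a Newton step. It then reproduces the Gram determinant of all $m$ gradients, although it never holds two of them at once. With the usual Hessian correction and $m\ge2$, no fixed landing fraction is correct. The visiting order also matters. For $m\ge3$, no Hessian-free version is correct under cyclic order or random reshuffling, and both orders can drive a permanent current around the manifold.

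## 1 Introduction

Many constrained sampling problems have one constraint per observation. A Bayesian regression model conditioned to interpolate its training data is an example. Evaluating every constraint at every iteration is then expensive, and it is natural to subsample.

Zhang, Liu and Tong [21] introduced O-Langevin, which replaces projection onto the constraint set by an explicit landing step. Their theory concerns a single constraint in continuous time. Their largest experiment takes the training loss as the constraint, runs on minibatches and omits the second-order correction. This suggests a question:

> *What does O-Langevin sample when its constraint is drawn anew at each iteration?*

One would not expect the right answer. The conditional density contains the determinant of the Gram matrix of all constraint gradients. An iteration that sees one gradient does not know its angles with the others. Its noise also violates every other constraint, so the iterates hover near the manifold.

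We show that this hovering generates the determinant, with the correct exponent, for every visiting order. It also generates two error terms. One compares the variance of the landing step with the variance removed by projecting the noise. The other is the mean area swept by the fluctuations. Our contributions are the following.

- We find the limiting diffusion and prove a discrete-time error bound, first order in the step size, for initial points in a fixed neighborhood of the manifold (Theorem 1).
- For independent draws, we determine all parameters for which the limit is always reversible, give its density in closed form, and determine when it is correct (Theorem 2). This yields a sampler that uses one constraint value and one constraint gradient per iteration (Algorithm 1).
- We prove that cyclic order and random reshuffling leave a bias that survives as the step size tends to zero (Theorem 3).

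## 2 Related Work

**Sampling with all constraints.** Projection methods solve the full constraint system at each step [3, 10]. W. Zhang [22] samples the conditional measure without second derivatives by running a gradient flow back to the manifold. Laurent [9] treats penalized dynamics by an implicit step. The closest successor of [21] is the landing method of Jeon, Muehlebach and Tao [6, 7]. The analysis in [6] covers many constraints and proves exponential convergence in continuous time. Its update uses all active constraints, their inverse Gram matrix and Hessian traces. To our knowledge, the law sampled by a landing method with subsampled constraints has not been determined.

**Random constraints in optimization.** With the Langevin terms removed, our update is a nonlinear randomized Kaczmarz step [15]. On a squared residual it is a stochastic Polyak step [12]. Vary et al. [18] analyze landing with random constraint estimates for optimization.

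**Drift induced by fluctuations.** It is classical that fluctuations around a stiff constraint generate a determinant [4, 3]. Katzenberger [8] proved a general limit theorem for processes forced onto a manifold, which Li, Wang and Arora [11] applied to SGD. There the fast motion follows a deterministic flow. Here it is a product of random contractions that stay far from the identity, and their order affects the limit. Swept area as a measure of irreversibility goes back to [17], and [2] discusses currents in SGD. Our convergence proof uses perturbed test functions [13] and the weak error method of [16].

**Minibatch noise.** Reducing the injected noise to compensate for gradient noise is an established idea [1, 19, 20]. Our exact scheme can be read this way, with the projector performing the compensation and no covariance being estimated. For unconstrained stochastic gradient Langevin dynamics, reshuffling reduces bias [14]. We find the opposite comparison.

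## 3 Preliminaries

**Conditioned measure.** Let $g=(g_1,\dots,g_m)$, where each block $g_i$ maps into $\mathbb R^{k_i}$. Scalar constraints have $k_i=1$. Write $J_i$ and $J$ for the Jacobians of $g_i$ and $g$, and put $s_\pi=\nabla\log\pi$.

**Assumption 1.** The functions $g$ and $\pi>0$ are smooth on an open subset of $\mathbb R^d$. The zero set $\mathcal G_0=\{g=0\}$ is compact, connected and of positive dimension, and $J$ has full row rank on it.

By the co-area formula, conditioning $\pi$ on $g=0$ gives the target
$$
\Pi_0(dy)\ \propto\ \pi(y)\det(JJ^\top)^{-1/2}\,\mathrm{vol}_{\mathcal G_0}(dy).
$$
We write points near $\mathcal G_0$ as $x=y+u$, with $y\in\mathcal G_0$ and $u$ in the normal space $N_y$.

**O-Langevin.** For one scalar constraint and the linear landing function $\psi(z)=\alpha z$, the update of [21] is
$$
x_{t+1}=x_t-\alpha\eta\,\frac{g\nabla g}{|\nabla g|^2}+\eta Ds_\pi+\eta r+\sqrt{2\eta}\,D\xi_t. \tag{1}
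$$
Here $D$ projects onto $\nabla g^\perp$, the Hessian correction is $r=\nabla\cdot D$, and the $\xi_t$ are independent standard Gaussians. The landing step is $\theta=\alpha\eta$ times a Newton step.

## 4 Main Method

We define the subsampled update in Section 4.1, describe its limit in Section 4.2, and give the exact algorithm in Section 4.3.

### 4.1 Subsampled O-Langevin

For each block, put
$$
J_i^+=J_i^\top(J_iJ_i^\top)^{-1},\qquad Q_i=J_i^+J_i,\qquad D_i=I-Q_i,\qquad r_i=\nabla\cdot D_i .
$$
Define $J^+$ likewise. At iteration $t$ we choose a label $i=i_t$ and update
$$
x_{t+1}=x_t-\theta_iJ_i^+g_i+\eta D_is_\pi+\eta c_ir_i+\sqrt{2\eta}\,D_i\xi_t, \tag{2}
$$
with all coefficients evaluated at $x_t$. Here $\theta_i\in(0,2)$ is the *landing fraction* and $c_i\in\mathbb R$. The choice $c_i=1$ is the original update, and $c_i=0$ is its Hessian-free version. We also allow the label $0$, which denotes an ordinary Langevin step, with $Q_0=0$. Outside a neighborhood of $\mathcal G_0$, the update may be defined arbitrarily.

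The *visiting order* is $i_t=\iota(\sigma_t)$, where $\sigma_t$ is a finite irreducible Markov chain, possibly periodic, independent of the noise. Each label $i\ge1$ must have stationary frequency $p_i>0$. This covers independent draws, cyclic order, and random reshuffling, which uses a fresh uniform permutation in each epoch.

A *scheme* consists of an order and the numbers $\theta_i,c_i$. We hold the scheme fixed as $\eta\to0$, so the constraint violations are of order $\sqrt\eta$.

### 4.2 The Limiting Diffusion

Freeze $y\in\mathcal G_0$ and put $R_i=I-\theta_iQ_i$. The rescaled normal displacement $u/\sqrt\eta$ is modeled by the stationary solution of
$$
U_{t+1}=R_{i_t}U_t+\sqrt2\,D_{i_t}\zeta_t \tag{3}
$$
on $N_y$, where the $\zeta_t$ are independent standard Gaussians. Define the following operators on $N_y$:
$$
\Sigma_i=\mathbb E[U_0U_0^\top\mathbf 1_{i_0=i}],\qquad \Xi=\sum_{i=1}^m\theta_i\Sigma_iQ_i,\qquad A=\Xi+\sum_{i=1}^mp_ic_iQ_i .
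$$
For a tangent vector $V$, define $K_V:N_y\to N_y$ by $K_Vu=J^+\nabla^2g[V,u]$.

To second order, a landing step from $y+u$ has inner product $-\theta_iu^\top Q_iK_Vu$ with $V$. This is of order $\eta$, so it acts as a drift. Averaging it suggests the generator
$$
\mathcal L\phi=\Delta_{\mathcal G_0}\phi+s_\pi^\top V-\operatorname{tr}(AK_V),\qquad V=\nabla_{\mathcal G_0}\phi . \tag{4}
$$
Theorem 1 justifies this heuristic.

**Proposition 1.** *We have*
$$
\operatorname{tr}K_V=\tfrac12\partial_V\log\det(JJ^\top),\qquad
\operatorname{tr}(Q_iK_V)=\tfrac12\partial_V\log\det(J_iJ_i^\top)=-V^\top r_i. \tag{5}
$$
*For every scheme, $A=I+\sum_i\Gamma_i+\Omega$, where*
$$
\Gamma_i=\tfrac12\theta_i^2Q_i\Sigma_iQ_i-(1-c_i)p_iQ_i,\qquad
\Omega=\tfrac12\mathbb E[U_1U_0^\top-U_0U_1^\top].
$$

By (5), the term $I$ supplies exactly the determinant in $\Pi_0$. If $A=I$, then $\mathcal L$ is the Langevin generator of $\Pi_0$. When $c_i=0$, the term $\Gamma_i$ vanishes precisely if the landing step restores the variance that $D_i$ removes. The antisymmetric matrix $\Omega$ is the mean area swept per step, and it does not depend on the $c_i$.

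### 4.3 Practical Algorithm

Theorem 2 shows that both errors vanish for independent draws with $c_i=0$ and $\theta_i=2p_i$. For scalar constraints, this gives the following method.

> **Algorithm 1: O-Langevin with one constraint per step.**
>
> **Given:** an initial point $x$, a step size $\eta$, and $p_1,\dots,p_m\in(0,1)$ with sum at most $1$.
>
> **Loop:**
> 1. Draw $\xi\sim\mathcal N(0,I)$ and set $\Delta=\eta s_\pi(x)+\sqrt{2\eta}\,\xi$.
> 2. Independently, draw $i$ with probability $p_i$, and $i=0$ with the remaining probability.
> 3. If $i=0$, set $x\leftarrow x+\Delta$. Otherwise set
> $$x\leftarrow x+\Delta-\frac{2p_i\,g_i(x)+\nabla g_i(x)^\top\Delta}{|\nabla g_i(x)|^2}\,\nabla g_i(x).$$

## 5 Theoretical Analysis

We first prove convergence to the invariant law of (4), and then decide when that law is $\Pi_0$. All proofs are in Appendix A.

### 5.1 Convergence in discrete time

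The operator $\mathcal L$ is elliptic on a compact connected manifold. It therefore has a unique invariant law $\nu$, with a smooth positive density. Let $\kappa$ be the Poincaré constant of $\nu$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix a scheme and an integer $L\ge2$. There are $\rho_0,\eta_0>0$ such that, for every smooth bounded $f:\mathbb R^d\to\mathbb R$,*
$$
\big|\mathbb Ef(x_n)-\nu(f)\big|\le C\big(e^{-n\eta/\kappa}+\eta\big)
$$
*whenever $\operatorname{dist}(x_0,\mathcal G_0)\le\rho_0$, $\eta\le\eta_0$ and $n\le\eta^{-L}$. The constant $C$ does not depend on $n,\eta,x_0$ or $\sigma_0$. In particular, $\eta=\kappa\log n/n$ gives error $O(\log n/n)$.*

### 5.2 Exactness under independent draws

**Definition 1.** A scheme is *exact* if $\nu=\Pi_0$ for every problem with $m$ blocks satisfying Assumption 1. It is *circulating* if, for some such problem, $\mathcal G_0$ is a circle, $\Pi_0$ is uniform, and $\mathcal L$ has a nonzero constant drift.

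A *frame* is a basis $e_1,\dots,e_m$ of $\mathbb R^m$ consisting of unit vectors. Setting $Q_i=e_ie_i^\top$ in (3) defines $A$ and $\Omega$ at that frame.

**Proposition 2.** *If $A\ne I$ at some frame, the scheme is not exact. If $\Omega\ne0$ at some frame, it is circulating and not exact, whatever the $c_i$.*

Define
$$
b_i=\frac{\theta_i-2p_i}{p_i\theta_i(2-\theta_i)},\qquad
\gamma_i=p_ic_i+\frac{\theta_i-2p_i}{2-\theta_i}.
$$

**Theorem 2.** *Suppose the labels are drawn independently.*

1. *If $b_1=\dots=b_m$, then for every problem $\mathcal L$ is reversible, with*
$$
\nu(dy)\ \propto\ \prod_{i=1}^m\det(J_iJ_i^\top)^{-\gamma_i/2}\ \Pi_0(dy). \tag{6}
$$
*The scheme is exact if and only if every $\gamma_i$ vanishes.*
2. *If the $b_i$ are not all equal, the scheme is circulating and not exact.*

*In particular, the Hessian-free scheme is exact if and only if $\theta_i=2p_i$ for all $i$.*

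Thus Theorem 1 holds for Algorithm 1 with $\nu=\Pi_0$, for any choice of the $p_i$.

### 5.3 Other visiting orders

**Theorem 3.**

1. *For any order, exactness requires $\gamma_i=0$ for all $i$. Hence no scheme with $c_i=1$ is exact when $m\ge2$.*
2. *Let $m\ge3$ and $\theta_i=\theta$. Under cyclic order, the scheme is circulating and not exact for every $\theta\in(0,2)$ and all $c_i$.*
3. *The same holds under random reshuffling, except possibly for one value of $\theta$. That value is not $2/m$.*

*Consequently, for $m\ge3$, neither order admits an exact Hessian-free scheme, even with unequal landing fractions.*

## 6 Examples

These examples are calculations from the results above. We report no numerical experiments.

**One constraint and a coin.** Let $m=1$. Dropping $r$ from (1) gives $p_1=1$, $c_1=0$ and $\gamma_1=-1$. For every landing fraction, the limit has surface density $\pi$ instead of $\pi/|\nabla g|$. Now toss a fair coin at each iteration. On heads, take the Hessian-free step with $\alpha\eta=1$. On tails, take an ordinary Langevin step. Then $\theta_1=2p_1$, so ignoring the constraint half of the time removes the limiting bias.

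**Interpolating regression.** Let $g_i$ be the residual on example $i$, and draw examples uniformly with replacement. By (6), $\nu\propto\prod_i|\nabla g_i|^{-\gamma}\,\Pi_0$, where
$$
\gamma=\frac{m-1}{m}\cdot\frac{\theta}{2-\theta}\quad\text{with the correction},\qquad
\gamma=\frac{\theta-2/m}{2-\theta}\quad\text{without it}.
$$
The first exponent vanishes only as $\theta\to0$. Applying (1) to the single-example loss $g_i^2$ gives (2) with $\theta=\alpha\eta/2$. The Hessian-free update of [21] on squared loss with batch size one is therefore exact precisely at $\alpha\eta=4/m$.

**A permanent current.** Let $\mathcal G_0$ be the unit circle in $\mathbb R^3$, with angle $\varphi$ and radial and vertical normal coordinates $u\in\mathbb R^2$. Take constant $\pi$, put $e(\varphi)=(\cos\varphi,\sin\varphi)$, and let
$$
g_1=e(\varphi)^\top u,\qquad g_2=e(\varphi+45^\circ)^\top u.
$$
Use independent draws with $p_1+p_2=1$ and $\theta_1=\theta_2=1$.

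After a step with label $i$, the process (3) lies on a line and has some second moment $v_i$. Stationarity gives $v_1=p_1v_1+\frac12p_2v_2+2$, and the same equation with the indices exchanged. Hence
$$
\mathbb E\det(U_0,U_1)=\tfrac12p_1p_2(v_1-v_2)=\tfrac23(p_1-p_2).
$$
Here $K_V$ is rotation by $-90^\circ$, so (4) becomes $\partial_\varphi^2+\frac23(p_2-p_1)\partial_\varphi$. Favoring one constraint makes the sampler travel around the circle at a constant mean speed.

## 7 Conclusion and Limitations

Subsampled O-Langevin produces the determinant of the conditional measure through its own fluctuations. Under independent draws, a landing fraction of twice the sampling probability cancels the remaining errors without second derivatives. Cyclic order and reshuffling prevent this cancellation.

The convergence theorem is local and requires linearly independent constraint gradients. Its constants depend on the problem and on $m$, so the lower cost per iteration is not a proved reduction in total cost. For example, Algorithm 1 with uniform draws has frozen variance $\eta m^2/2$ along each constraint normal.

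Our blocks are fixed and are treated as vector constraints. The theory does not cover a single summed loss over a larger minibatch, or the cross-entropy loss. We have not decided the one exceptional landing fraction in Theorem 3, nor classified all exact visiting orders.

## Appendix A: Proofs

Constants $C<\infty$ and $\varrho\in(0,1)$ may change between lines. They never depend on $\eta$ or on the number of iterations.

For $u\in N_y$,
$$
|R_iu|^2=|u|^2-\theta_i(2-\theta_i)|Q_iu|^2. \tag{7}
$$
The ranges of the $Q_i$ span $N_y$, so any product containing all of $R_1,\dots,R_m$ has norm less than one on $N_y$. From any initial state, all labels appear within a fixed number of steps with probability bounded below. By compactness of $\mathcal G_0$ and the Markov property,
$$
\mathbb E\|R_{i_{t-1}}\cdots R_{i_0}\|\le C\varrho^t, \tag{8}
$$
uniformly in $y$ and $\sigma_0$. In particular, (3) has a unique stationary solution, and it has finite second moments.

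### Proof of Proposition 1

The operators $K_V$ and $Q_iK_V$ are the restrictions to $N_y$ of $J^+\partial_VJ$ and $J_i^+\partial_VJ_i$. Both have range in $N_y$, so Jacobi's formula gives the two determinant identities. Since $J_iV=0$,
$$
V^\top\partial_lQ_i=\big((\partial_lJ_i)V\big)^\top(J_iJ_i^\top)^{-1}J_i .
$$
The vector $(\partial_lJ_i)V$ is the $l$th column of $\partial_VJ_i$. Taking the $l$th entry and summing over $l$ gives $-V^\top r_i=\operatorname{tr}(J_i^+\partial_VJ_i)$.

The stationarity identity $\mathbb EU_1U_1^\top=\mathbb EU_0U_0^\top$ reads
$$
\Xi+\Xi^\top=2I+\sum_i\big(\theta_i^2Q_i\Sigma_iQ_i-2p_iQ_i\big). \tag{9}
$$
Also $\mathbb EU_0U_1^\top=\mathbb EU_0U_0^\top-\Xi$, so $\Omega=\frac12(\Xi-\Xi^\top)$. Adding the symmetric and antisymmetric parts proves the decomposition. ∎

### Proof of Theorem 1

Let $\mathsf M$ be the transition matrix of $\sigma_t$, and let $P$ be the transition operator of $(x_t,\sigma_t)$. Write (2) as $x_{t+1}=F_{i_t}(x_t)+\Delta_t$, where $F_i(x)=x-\theta_iJ_i^+g_i$ and $F_0(x)=x$. Then
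$$
F_i(y+u)=y+R_iu+O(|u|^2). \tag{10}
$$

We extend functions defined near $\mathcal G_0$ by a fixed smooth cutoff, and work in a much thinner tube $\mathcal U$. Taylor expansion in $\Delta_t$ gives, on $\mathcal U$,
$$
P\Phi=P_0\Phi+\eta P_1\Phi+O(\eta^2\|\Phi\|_{C^4}). \tag{11}
$$
Here, with $i=\iota(\sigma)$ and $\bar\Phi=\mathsf M\Phi$,
$$
\begin{aligned}
P_0\Phi(x,\sigma)&=\bar\Phi(F_i(x),\sigma),\\
P_1\Phi(x,\sigma)&=(D_is_\pi+c_ir_i)(x)^\top\nabla\bar\Phi(F_i(x),\sigma)
+\operatorname{tr}\big(D_i(x)\nabla^2\bar\Phi(F_i(x),\sigma)\big).
\end{aligned}
$$

Let $\mathcal H_j$ be the space of smooth functions $\Psi(y,u,\sigma)$ that are homogeneous polynomials of degree $j$ in $u$. By (10),
$$
P_0\Psi=\mathcal T\Psi+O(|u|^{j+1}),\qquad
\mathcal T\Psi(y,u,\sigma)=(\mathsf M\Psi)(y,R_{\iota(\sigma)}u,\sigma).
$$
At each $y$, the operator $\mathcal T$ is a finite matrix depending smoothly on $y$. For $j\ge1$, (8) and the product rule give
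$$
\|\mathcal T^t\Psi\|_{C^k}\le C(1+t)^k\varrho^t\|\Psi\|_{C^k}. \tag{12}
$$
Thus $I-\mathcal T$ is invertible on $\mathcal H_j$. Solving one degree at a time gives the following fact.

**Solvability.** If $F$ is smooth, $F=O(|u|^j)$ and $l>j\ge1$, then some $\Psi\in\mathcal H_j+\dots+\mathcal H_{l-1}$ satisfies $(P_0-I)\Psi=F+O(|u|^l)$. The map $F\mapsto\Psi$ is linear and continuous in $C^\infty$.

**Lemma 1.** *There is a linear map taking each $\phi\in C^\infty(\mathcal G_0)$ to a bounded function $\hat\phi(x,\sigma)$ such that, on $\mathcal U$,*
$$
\hat\phi=\phi(y)+O(|u|^2+\eta),\qquad
P\hat\phi-\hat\phi=\eta\mathcal L\phi(y)+O(|u|^4+\eta^2).
$$
*The supremum of $|\hat\phi|$ and the implied constants are at most $C\|\phi\|_{C^k}$ for a fixed $k$.*

*Proof.* By (10), $(P_0-I)\phi(y)=O(|u|^2)$. Solvability gives a function $\Phi=\phi(y)+O(|u|^2)$ with $(P_0-I)\Phi=O(|u|^4)$.

Fix $y$. The ambient gradient of $\Phi$ at $y$ is $V=\nabla_{\mathcal G_0}\phi$. Let $H_\sigma$ be the restriction of its Hessian to $N_y$, and put $\bar H=\mathsf MH$. We have $J_i(y+u)V=\nabla^2g_i[V,u]+O(|u|^2)$ and $g_i(y+u)=J_iu+O(|u|^2)$. Therefore, for $x=y+u$,
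$$
V^\top(F_i(x)-x)=-\theta_iu^\top Q_iK_Vu+O(|u|^3).
$$
The quadratic part of $(P_0-I)\Phi$ vanishes, which now means
$$
\tfrac12(R_iu)^\top\bar H_\sigma R_iu-\tfrac12u^\top H_\sigma u=\theta_iu^\top Q_iK_Vu .
$$
Evaluate this at $(U_0,\sigma_0)$ and take expectations. The right side gives $\operatorname{tr}(\Xi K_V)$. By stationarity of $U_t^\top H_{\sigma_t}U_t$, the left side gives $-\mathbb E\operatorname{tr}_{N_y}(D_{i_0}\bar H_{\sigma_0})$.

The tangential trace of $\nabla^2\bar\Phi$ is $\Delta_{\mathcal G_0}\phi$, because $\nabla\bar\Phi$ is tangent. Together with (5), this gives
$$
\mathbb E\,P_1\Phi(y,\sigma_0)
=\Delta_{\mathcal G_0}\phi+s_\pi^\top V-\sum_ip_ic_i\operatorname{tr}(Q_iK_V)-\operatorname{tr}(\Xi K_V)
=\mathcal L\phi(y).
$$
By irreducibility, $(\mathsf M-I)\chi=\mathcal L\phi-P_1\Phi$ has a unique centered solution $\chi(y,\sigma)$ on $\mathcal G_0$. The function $\mathcal L\phi(y)-P_1\Phi-(P_0-I)\chi$ is then $O(|u|)$. By solvability, it equals $(P_0-I)\Psi+O(|u|^2)$ for some $\Psi\in\mathcal H_1$. Set $\hat\phi=\Phi+\eta(\chi+\Psi)$ and apply (11), using $\eta|u|^2\le\eta^2+|u|^4$. ∎

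**Lemma 2.** *Let $\tau$ be the exit time from $\mathcal U$. If $\mathcal U$ is thin enough and $\rho_0,\eta_0$ are small enough, then for $1\le k\le L+1$ and $n\le\eta^{-L}$,*
$$
\mathbb E[|u_t|^{2k};\,t<\tau]\le C(\varrho^t+\eta^k),\qquad \mathbb P(\tau\le n)\le C\eta .
$$

*Proof.* **Moments.** Put $\mathcal V=\sum_{t\ge0}\mathcal T^t|u|^{2k}\in\mathcal H_{2k}$. Then $|u|^{2k}\le\mathcal V\le C|u|^{2k}$ and $\mathcal T\mathcal V=\mathcal V-|u|^{2k}$. Taylor's formula and Young's inequality give, in a thin tube,
$$
P\mathcal V\le\mathcal V-|u|^{2k}+C\big(|u|^{2k+1}+\eta|u|^{2k-2}+\eta^k\big)\le\varrho\mathcal V+C\eta^k.
$$
Iterating proves the moment bound.

**Late exits.** By (10), an exit at time $t+1$ requires $|u_t|$ or $|\Delta_t|$ to exceed a fixed constant. Hence $\mathbb P(\tau=t+1)\le C(\varrho^t+\eta^{L+1})$. With $t_0=\lceil\log^2(1/\eta)\rceil$, this gives $\mathbb P(t_0<\tau\le n)\le C\eta$.

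**Early exits.** Fix $y$. We use a known property of relaxed projections (see [5]) and include its proof. For every label sequence in a set $\mathcal S\subseteq\{1,\dots,m\}$, the path $w_{t+1}=R_{i_t}w_t$ has length at most $C\max_{i\in\mathcal S}|Q_iw_0|$.

Induct on $|\mathcal S|$. We may assume that $w_0$ lies in the span of the ranges of $Q_i$, $i\in\mathcal S$. Cut the sequence into minimal runs containing every label of $\mathcal S$, with possibly one incomplete run at the end. By induction, a run starting at $w$ has length at most $C|w|$. Suppose all steps of a complete run have length at most $\epsilon$. Taking the labels in order of first appearance, the induction hypothesis gives $|Q_iw|\le C\epsilon$ for every $i\in\mathcal S$. So some step has length at least $|w|/C$. By (7), each complete run contracts $|w|$ by a fixed factor. Summing over runs proves the claim.

Let $\|w\|_*$ be $|w|$ plus the supremum of the lengths of all such paths from $w$. This is a norm on $N_y$, and
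$$
\|R_iw\|_*\le\|w\|_*-|R_iw-w|.
$$
Put $w(x)=J(y)^+g(x)$. On a ball $B(y,\epsilon)\subset\mathcal U$, we have
$$
w(F_i(x))=R_iw(x)+O(\epsilon|g_i(x)|).
$$
The quantities $|R_iw(x)-w(x)|$, $|g_i(x)|$ and $|F_i(x)-x|$ are comparable there. So, for small $\epsilon$, while $x_t$ is in this ball and $|\Delta_t|\le\epsilon$,
$$
\|w(x_{t+1})\|_*\le\|w(x_t)\|_*-C^{-1}|F_{i_t}(x_t)-x_t|+C|\Delta_t|.
$$
Summing bounds the path length, up to exit from the ball, by $C(|x_0-y|+\sum_t|\Delta_t|)$. No exit occurs while this is less than $\epsilon$.

A finite cover of $\mathcal G_0$ now gives $\rho_0>0$ such that $\tau\le t_0$ forces $\sqrt\eta\sum_{t<t_0}(1+|\xi_t|)\ge1/C$. By Markov's inequality for the fourth moment, this event has probability at most $C\eta^2t_0^4\le C\eta$. ∎

**Completion of the proof.** Put $\phi_s=e^{s\mathcal L}(f|_{\mathcal G_0})-\nu(f)$. Invariance of $\nu$ gives $\frac{d}{ds}\nu(\phi_s^2)=-2\nu(|\nabla\phi_s|^2)$, so $\phi_s$ decays in $L^2(\nu)$ at rate $1/\kappa$. The same holds for each $\mathcal L^j\phi_s$. Elliptic regularity then gives $\|\phi_s\|_{C^k}\le C_ke^{-s/\kappa}$ for all $k$.

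Apply the second estimate of Lemma 1 to $\phi_s$, and the first to $\phi_{s+\eta}-\phi_s$. On $\mathcal U$, this yields
$$
|P\hat\phi_s-\hat\phi_{s+\eta}|\le Ce^{-s/\kappa}(|u|^4+\eta^2).
$$
Telescope $\mathbb E[\hat\phi_{(n-t)\eta}(x_t,\sigma_t);\,t<\tau]$ over $t$. By Lemma 2,
$$
\begin{aligned}
\big|\mathbb E[\hat\phi_0(x_n,\sigma_n);\,n<\tau]\big|
&\le Ce^{-n\eta/\kappa}+C\sum_{t<n}e^{-(n-t-1)\eta/\kappa}(\varrho^t+\eta^2)+C\,\mathbb P(\tau\le n)\\
&\le C(e^{-n\eta/\kappa}+\eta).
\end{aligned}
$$

Finally, on $\mathcal U$,
$$
f(x)-\nu(f)=\hat\phi_0+\Psi+O(|u|^2+\eta),\qquad \Psi=\nabla f(y)^\top u\in\mathcal H_1.
$$
By (10) and (12),
$$
|P\mathcal T^j\Psi-\mathcal T^{j+1}\Psi|\le C(1+j)^2\varrho^j(|u|^2+\eta).
$$
Telescoping $\mathbb E[\mathcal T^{n-t}\Psi(x_t,\sigma_t);\,t<\tau]$ gives $|\mathbb E[\Psi(x_n);\,n<\tau]|\le C(\varrho^n+\eta)$. Lemma 2 controls the quadratic remainder and the event $\tau\le n$. Since $\varrho^n\le e^{-n\eta/\kappa}$ for small $\eta$, the theorem follows. ∎

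### Proof of Proposition 2

Near the unit circle in $\mathbb R^{m+1}$, use the coordinates
$$
x=\big((1+u_1)\cos\varphi,\ (1+u_1)\sin\varphi,\ u_2,\dots,u_m\big).
$$
Take constant $\pi$ and scalar constraints $g=B(\varphi)u$, where $B$ is a smooth loop of invertible matrices. For the unit tangent $V$, we have $K_V=B^{-1}B'$. The drift of $\mathcal L$ exceeds the Langevin drift of $\Pi_0$ by
$$
-\operatorname{tr}\big((A-I)B^{-1}B'\big).
$$
On a circle, $\Pi_0$ is invariant if and only if this excess, multiplied by the density of $\Pi_0$, is constant.

Let the rows of $B_0$ form a frame at which $A\ne I$. Choose a loop that is constant on some arc and satisfies $B(0)=B_0$ and $B^{-1}B'(0)=(A-I)^\top$. The excess vanishes on the arc but not at $0$. Hence $\nu\ne\Pi_0$.

If $\Omega\ne0$, then $A\ne I$, because $\Omega$ is the antisymmetric part of $A$. Choose a generator $X$ of unit-speed rotation in a coordinate plane with $\operatorname{tr}(\Omega X)\ne0$, and set $B(\varphi)=B_0e^{\varphi X}$. Then $\Pi_0$ is uniform, $K_V=X$ and $A(\varphi)=e^{-\varphi X}A(0)e^{\varphi X}$. The drift is the nonzero constant $-\operatorname{tr}(\Omega X)$. ∎

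For the next two proofs, let $e_i^*$ be the basis dual to a frame. If $\Omega=0$ at that frame, then (9) gives $\Xi=I+\sum_i\lambda_iQ_i$ for some scalars $\lambda_i$. Applying this to $e_i^*$ yields
$$
\theta_i\Sigma_ie_i=e_i^*+\lambda_ie_i. \tag{13}
$$

### Proof of Theorem 2

By independence, $\Sigma_i=p_i\Sigma$, where $\Sigma=\mathbb EU_0U_0^\top$. Thus $\Xi=\Sigma S$ with $S=\sum_ip_i\theta_iQ_i$, and (9) becomes
$$
\Sigma S+S\Sigma-\sum_ip_i\theta_i^2Q_i\Sigma Q_i=2I-2\sum_ip_iQ_i. \tag{14}
$$
By (8), this equation has a unique solution.

Write $S=J^\top\Lambda J$, where $\Lambda$ is block diagonal with blocks $p_i\theta_i(J_iJ_i^\top)^{-1}$. Since $J$ is invertible on $N_y$, we have $JS^{-1}J^\top=\Lambda^{-1}$. The diagonal blocks of this identity give
$$
Q_iS^{-1}Q_i=\frac{Q_i}{p_i\theta_i}.
$$
Substituting $\Sigma=S^{-1}+bI$ therefore makes the left side of (14) equal to
$$
2I+\sum_i\big(bp_i\theta_i(2-\theta_i)-\theta_i\big)Q_i .
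$$
The $Q_i$ are linearly independent, so this is a solution if and only if $b=b_i$ for every $i$.

In that case $\Xi=I+bS$ and $A=I+\sum_i\gamma_iQ_i$. By (4) and (5), $\mathcal L$ is the Langevin generator of (6). The scheme is exact if all $\gamma_i$ vanish, and Proposition 2 gives the converse. This proves part 1.

For part 2, take a frame with no two vectors orthogonal, and suppose that $\Omega=0$ there. By (13),
$$
e_j^\top\Sigma e_i=\frac{\lambda_i}{p_i\theta_i}\,e_j^\top e_i\qquad(j\ne i).
$$
Symmetry of $\Sigma$ forces all the ratios $\lambda_i/(p_i\theta_i)$ to equal one number $b$. Hence $\Sigma S=I+bS$, and the preceding calculation gives $b_i=b$ for all $i$. Unequal $b_i$ therefore imply $\Omega\ne0$, and Proposition 2 applies.

When $c_i=0$, the condition $\gamma_i=0$ says $\theta_i=2p_i$, which also gives $b_i=0$. ∎

### Proof of Theorem 3

**Part 1.** At an orthonormal frame, the $i$th diagonal entry of (9) gives $\theta_i(2-\theta_i)e_i^\top\Sigma_ie_i=2(1-p_i)$. Thus
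$$
e_i^\top Ae_i=\frac{2(1-p_i)}{2-\theta_i}+p_ic_i=1+\gamma_i .
$$
By Proposition 2, exactness requires $\gamma_i=0$. For $c_i=1$, we have $\gamma_i=\theta_i(1-p_i)/(2-\theta_i)$, which is positive when $m\ge2$.

**Reduction for parts 2 and 3.** By Proposition 2, it suffices to show that $\Omega$ cannot vanish at every frame. Suppose that it does. Put $q=1-\theta$ and $\varepsilon=1-q^2$.

Let $C_t$ be the stationary solution of $C_{t+1}=R_{i_t}C_tR_{i_t}+I$. Since $R_i^2=I-\varepsilon Q_i$, the covariance of $U_t$ given the driving chain is $2C_t-2I/\varepsilon$. Put $W_{jk}=e_j^\top C_te_k$ and $G_{jk}=e_j^\top e_k$. Let $\mathbb E_1$ denote the stationary mean just before a visit to label $1$. Then (13) gives
$$
\mathbb E_1W_{1j}=\Big(\mathbb E_1W_{11}-\frac m{2\theta}\Big)G_{1j}\qquad(j\ne1). \tag{15}
$$
A visit to label $i$ performs the update
$$
W_{jk}\mapsto W_{jk}-\theta G_{ij}W_{ik}-\theta G_{ik}W_{ij}+\theta^2G_{ij}G_{ik}W_{ii},
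$$
after which $G_{jk}$ is added.

Take $G_{12}=a$ and $G_{13}=z$ small, with all other pairs orthogonal. The stationary means solve an invertible finite linear system with polynomial coefficients, so we may compare Taylor coefficients in $a$ and $z$. Changing the sign of $e_2$ or $e_3$ shows that, modulo $a^2$ and $z^3$, the entries have the form
$$
\begin{aligned}
W_{11}&=X_1+z^2Y, & W_{22}&=X_2, & W_{33}&=X_3+O(z^2),\\
W_{12}&=aX_{12}-\theta az^2T, & W_{13}&=zX_{13}, & W_{23}&=azZ.
\end{aligned}
$$
Equation (15) implies
$$
\mathbb E_1X_{12}=\mathbb E_1X_{13},\qquad -\theta\,\mathbb E_1T=\mathbb E_1Y. \tag{16}
$$

The coefficients evolve as follows, for $j\in\{2,3\}$. A visit to $i$ multiplies $X_i$ by $q^2$. A visit to $i\in\{1,j\}$ replaces $X_{1j}$ by $q(X_{1j}-\theta X_i)$. Every iteration then adds $1$ to each $X_i$ and $X_{1j}$. Just before a visit to $i\in\{1,j\}$, put $h_j=\frac12\theta^2X_i-\theta X_{1j}$. Then
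$$
(Y,Z,T)\mapsto
\begin{cases}
(q^2Y,\ Z+h_2+h_3,\ q(T+Y)) & \text{at a visit to }1,\\
(Y,\ qZ,\ qT) & \text{at a visit to }2,\\
(Y+2h_3,\ qZ,\ T+Z) & \text{at a visit to }3.
\end{cases} \tag{17}
$$
Other labels leave $(Y,Z,T)$ unchanged.

**Part 2: cyclic order.** Just before a visit to $i$, we have $X_i=m/\varepsilon$. Let $v_l$ be the value of $X_{1j}$ just before a visit to one of its two labels, when the other was visited $l$ iterations earlier. Then
$$
v_l=q(v_{m-l}-\theta m/\varepsilon)+l.
$$
Combining this with the equation for $m-l$ shows that $v_l-l/(1+q)$ does not depend on $l$. Hence
$$
\mathbb E_1X_{12}-\mathbb E_1X_{13}=v_{m-1}-v_{m-2}=\frac1{1+q}\ne0,
$$
contradicting (16).

**Part 3: reshuffling.** In each epoch, the relative order of the labels $1,2,3$ is uniform. It is independent of the set of their positions and of earlier epochs. The time gaps enter the recursion additively, so we may replace them by their means. The two gaps within an epoch have mean $\mu=(m+1)/4$, and the gap to the next epoch has mean $m-2\mu$. Give the three visits the ranks $0,1,2$. A bar on $X$, $Y$, $Z$ or $T$ denotes its mean just before the visit of rank $0$.

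*The coefficients $X_i$ and $X_{1j}$.* Stationarity gives $\bar X_i=\bar X:=m/\varepsilon-\mu$. Put $\beta=\bar X_{1j}-\theta\bar X$. If the labels $1,j$ occupy ranks $k<l$, the means of $X_{1j}$ just before these two visits are
$$
\beta+\theta\bar X+k\mu\qquad\text{and}\qquad q\beta+(l-\varepsilon k)\mu .
$$
Since $\mathbb Ek=1/3$ and $\mathbb El=5/3$, stationarity reads
$$
\beta+\theta\bar X=q^2\beta-q\theta\bar X-\tfrac13(q+5)\varepsilon\mu+m.
$$
So $\beta=-(2+q)\mu/3$. Define
$$
\delta=\frac{\varepsilon\mu}6,\qquad h=\frac{\theta m}{2(1+q)}-\frac{\theta\mu(3-q)}3 .
$$
Substitution gives the means of $h_j$:

| Ranks $(k,l)$ | At the first visit | At the second visit |
|---|---|---|
| $(0,1)$ | $-h+\delta$ | $h+2q\delta$ |
| $(0,2)$ | $-h+\delta$ | $h+(2q-3)\delta$ |
| $(1,2)$ | $-h-2\delta$ | $h+(3-4q)\delta$ |

*The coefficients $Y$ and $Z$.* The two columns average to $-h$ and $h$. By (17), $\bar Y=q^2\bar Y-q^2h+h$, so $\bar Y=h$. According as label $1$ has rank $0$, $1$ or $2$, the mean of $Z$ at the end of the epoch is
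$$
q^2(\bar Z-2h+2\delta),\qquad q(q\bar Z-2\theta\delta),\qquad q^2\bar Z+2h-2q\delta .
$$
Averaging gives $3(1+q)\bar Z=2(1+q)h-4q\delta$.

*The coefficient $T$.* Applying (17) to each relative order gives the following means. In the last column, $Y$ and $Z$ stand for the entries in the same row.

| Order | $Y$ before visit 1 | $Z$ before visit 3 | $T$ before visit 1 | Final $T$ minus $q^2\bar T$ |
|---|---|---|---|---|
| 123 | $h$ | $q(\bar Z-2h+2\delta)$ | $\bar T$ | $q^2Y+Z$ |
| 132 | $h$ | $\bar Z-2h+2\delta$ | $\bar T$ | $q^2Y+qZ$ |
| 213 | $h$ | $q\bar Z-2\theta\delta$ | $q\bar T$ | $qY+Z$ |
| 231 | $-h-4\delta$ | $q\bar Z$ | $q(\bar T+\bar Z)$ | $qY+qZ$ |
| 312 | $-h+2\delta$ | $\bar Z$ | $\bar T+\bar Z$ | $q^2Y+q^2Z$ |
| 321 | $-h+2\delta$ | $\bar Z$ | $q(\bar T+\bar Z)$ | $qY+q^2Z$ |

The $Y$ column sums to zero, so $\mathbb E_1Y=0$. In the last column, the $Y$ terms sum to $-q\theta(h+2\delta)$ and the $Z$ terms sum to $\theta(-2qh+4q\delta-2\delta)$. By stationarity their total is $6\varepsilon\bar T$, so
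$$
6(1+q)\bar T=-3qh-2\theta\delta.
$$
Summing the column for $T$ before visit 1 now gives
$$
\begin{aligned}
6\,\mathbb E_1T&=3(1+q)\bar T+(1+2q)\bar Z\\
&=\frac{4-q}6\,h-\frac{\theta\mu}{18}(3+4q+5q^2)
=\frac{\theta\,\Theta_m(q)}{24(1+q)},
\end{aligned}
$$
where
$$
\Theta_m(q)=2m(4-q)-(m+1)(5+4q+q^2+2q^3).
$$
Thus (16) forces $\Theta_m(q)=0$. This polynomial is strictly decreasing, since $4+2q+6q^2>0$, so it has only one real zero.

At $\theta=2/m$ it is negative. For $m=3$, we have $\Theta_3(1/3)<22-4\cdot\frac{19}3<0$. For $m\ge4$, we have $q\ge1/2$ and $\Theta_m(1/2)=7m-\frac{15}2(m+1)<0$. This proves part 3.

Finally, both orders have $p_i=1/m$. By part 1, an exact Hessian-free scheme would need $\theta_i=2/m$ for every $i$. Parts 2 and 3 exclude that choice. ∎
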